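# Stability and $(1-\epsilon)$-Optimality of Node-Dependent Fusion Rules in Balanced Binary Relay Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary hypothesis testing with equal priors in a balanced binary relay tree of height $h$, with one-bit messages and $N=2^h$ conditionally independent, identical sensors. Zhang, Chong, Pezeshki, Moran, and Howard stated that the greedy strategy attains a fraction $1-e^{-1}$ of the largest reduction in the total error probability, within a restricted class of strategies that use one rule per level. We let each node choose its own rule. For every $\epsilon\in(0,1)$, we construct a deterministic AND/OR strategy that attains a fraction $1-\epsilon$ of the largest reduction over *all* strategies. The same strategy attains a fraction $1-\epsilon$ of the optimal logarithm of the inverse error probability. The construction takes $O(h^6/\epsilon^2)$ real operations, however weak the sensors are. We also prove two negative results for tall trees with suitably chosen weak sensors. First, the greedy strategy attains no constant fraction even in the restricted class, so the $1-e^{-1}$ bound needs an additional hypothesis. Second, no strategy with one AND/OR rule per level attains a constant fraction of the unrestricted optimum.

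## I. Introduction

Consider a group of sensors that observe the same event and report to a fusion center through a network of relays. Each relay can forward only a short summary of what it receives, and the fusion center must choose between two hypotheses. The designer has to select the summaries so that this choice is wrong as rarely as possible.

What is known about this problem depends on the architecture. In the *parallel network* with conditionally independent observations, likelihood-ratio tests are optimal [3], [4]. The design of the *tandem network* is treated in [5]. For the *bounded-height tree network*, optimal error exponents are derived in [6]. Trees of arbitrary shape can be designed by person-by-person optimization [7], which in general finds only a local optimum.

The simplest *unbounded-height tree network* is the balanced binary relay tree. Its $N$ leaves are sensors, and every other node fuses two bits into one. The *greedy* strategy applies the unit-threshold likelihood-ratio test (ULRT) at every node. For fixed sensors, its error probability tends to zero [8] as $\exp(-\Theta(\sqrt N))$ [9]. Subexponential decay is unavoidable under any choice of rules [10].

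Zhang *et al.* [1] asked how far the greedy strategy is from optimal. They assumed that all nodes at a level use the same rule, and described the optimum by Bellman's equations, whose direct solution takes time exponential in the height $h$. Their main result, Theorem 3 of [1], concerns strings of the two-level blocks (AND, OR) and (OR, AND). It states that the greedy string reduces the total error probability by more than $1-e^{-1}$ times as much as the best such string. They left node-dependent rules as an open problem. (A journal version is [2]. The statements quoted here are those of [1].) Later work refines the factor $1-e^{-1}$ for abstract string functions under curvature or diminishing-return assumptions [11], [12].

We address the following questions, for equal priors and conditionally independent, identical binary sensors:

1. How closely can the optimum over all strategies be approached in time polynomial in $h$, uniformly in the quality of the sensors?
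2. Does the greedy strategy, or any strategy with one AND/OR rule per level, have a guarantee that is uniform in this sense?

We answer the first question in Theorem 2. In $O(h^6/\epsilon^2)$ real operations, one can find a node-dependent strategy that attains a fraction $1-\epsilon$ of the optimal reduction. The benchmark includes all node-dependent and randomized one-bit rules. The strategy also attains a fraction $1-\epsilon$ of the optimal logarithm of the inverse error probability. This second guarantee remains informative in tall trees, where many strategies remove nearly all of the error.

We answer the second question in the negative. For tall trees and suitable weak sensors, the error probability of the greedy strategy tends to $1/2$, while that of the best string of blocks tends to $0$ (Theorem 3). Hence Theorem 3 of [1] is false without a further hypothesis. For other weak sensors, the same gap separates the best strategy with one AND/OR rule per level from the best node-dependent strategy (Theorem 4).

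Our algorithm thins the state set of a dynamic program, a standard method [13]. It uses convex combinations of retained states, as in approximate convex Pareto sets [14], and it bins likelihood ratios, as in [15]. A direct error analysis of such rounding calls for accuracy of order $1/N$, because errors can double at every level. The new ingredient is a stability result, Theorem 1. If each node is rounded in the less harmful of its two error probabilities, then a relative perturbation of its log-likelihood ratio is amplified by only $O(\sqrt h)$. The negative results build on Valiant's amplification at the golden ratio [16] and on Boppana's potential-function method [17].

## II. Problem Formulation

The hypotheses $H_0$ and $H_1$ are equally likely. The sensors are at level $0$, and the fusion center is at level $h$. The sensor bits are independent under each hypothesis. They have common Type I and Type II error probabilities $\alpha_0,\beta_0>0$, with $\alpha_0+\beta_0<1$.

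The *state* of a node is $z=(p,q)$, where $p$ and $q$ are its probabilities of sending $1$ under $H_0$ and $H_1$, respectively. The sensors have state $z_0=(\alpha_0,1-\beta_0)$. Write $\bar x=1-x$. On the convex set $\mathcal S=\{(p,q):0<p<q<1\}$, define
$$
L=p+\bar q,\qquad d=q-p=1-L,\qquad E=\ln\frac1L,\qquad X=\ln\frac qp,\qquad Y=\ln\frac{\bar p}{\bar q}.
$$
Thus $L$ is twice the total error probability, and $X$ and $-Y$ are the log-likelihood ratios of the two messages. These quantities inherit the subscripts and accents of their state.

The AND rule $\mathcal A$ and the OR rule $\mathcal O$ act on $\mathcal S$ by
$$
\mathcal A(z_1,z_2)=(p_1p_2,\;q_1q_2),\qquad
\mathcal O(z_1,z_2)=(1-\bar p_1\bar p_2,\;1-\bar q_1\bar q_2).
$$
(The recursions displayed in [1] interchange the two names, which affects nothing below.) The map $(p,q)\mapsto(\bar q,\bar p)$ preserves $L$, exchanges $X$ with $Y$, and exchanges $\mathcal A$ with $\mathcal O$. We refer to this symmetry as *duality*.

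A *strategy* assigns a map $\{0,1\}^2\to\{0,1\}$ to every nonleaf node. The assignment may be random, independently of the hypothesis and the sensor bits. Let $L^*$ be the minimum of $L$ at the fusion center over all strategies, and let $E^*=\ln(1/L^*)$. The reduction achieved by a strategy $\pi$, and the optimal reduction, are
$$
u(\pi)=L_0-L(\pi),\qquad u^*=L_0-L^*.
$$

An *AND/OR strategy* is deterministic and uses only $\mathcal A$ and $\mathcal O$. It is *level-uniform* if it uses a single rule at each level, in which case it is a string in $\{\mathcal A,\mathcal O\}^h$. For two inputs in the same state, $\mathcal A$ multiplies $d$ by $p+q$, and $\mathcal O$ multiplies $d$ by $2-p-q$. The *ULRT strategy* takes the larger factor at each level, with ties broken arbitrarily.

For $h=2K$, the class considered in Theorem 3 of [1] is $\mathcal Z^K$, where $\mathcal Z=\{(\mathcal A,\mathcal O),(\mathcal O,\mathcal A)\}$. Let $G_K$ be a string that chooses each block greedily, and let $\Pi^o$ be a best string in $\mathcal Z^K$. The bound stated there is
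$$
u(G_K)>(1-e^{-1})\,u(\Pi^o). \tag{1}
$$
Since $u^*\ge u(\Pi^o)$, a guarantee relative to $u^*$ is also a guarantee relative to $u(\Pi^o)$.

## III. Main Results

### A. Dynamic Programming over Sets of States

We first reduce the problem to AND/OR strategies. The optimality of likelihood-ratio tests is classical; see [4] and [10, Lemma 3.4]. We need in addition that no node has to ignore an input.

**Lemma 1.** *The minimum $L^*$ is attained by an AND/OR strategy.*

*Proof.* By conditioning on the randomization, we may assume that all rules are deterministic. Let $T_k\subset\mathcal S$ be the set of states that AND/OR strategies produce at level $k$. Let $C_k$ be the convex hull of $T_k$, the negated states $(1,1)-T_k$, and the constant states $(0,0)$ and $(1,1)$. We show by induction that every attainable state at level $k$ lies in $C_k$. This is clear for $k=0$.

The output state of a rule is affine in each input state, so it suffices to consider inputs that are generators of $C_k$. A negation can be absorbed into the rule. A constant input can be replaced by an input from $T_k$ that the rule ignores. Hence we may take both inputs in $T_k$.

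The input word $11$ then has the largest likelihood ratio, and $00$ has the smallest. Every linear functional of the output state is maximized by a likelihood-ratio threshold rule. Up to negation, such a rule is a constant, $\mathcal A$, $\mathcal O$, or a copy of one input. All of these produce states in $C_{k+1}$, because
$$
z=\tfrac12\mathcal A(z,z)+\tfrac12\mathcal O(z,z).
$$
By separation, every output state lies in $C_{k+1}$.

Finally, $L$ is affine, is less than $1$ on $T_h$, and is at least $1$ on the other generators of $C_h$. ∎

The dynamic program has the following elements.

I. *Value.* For a compact set $P\subset\mathcal S$, let $V_n(P)$ be the largest value of $E$ at the root of a balanced AND/OR tree of height $n$. The leaves are conditionally independent, and each may take any state in $P$. By Lemma 1, $E^*=V_h(\{z_0\})$.

II. *Transition.* Let $\mathcal F(P)=\{\mathcal A(z,z'),\mathcal O(z,z'):z,z'\in P\}$. Removing the lowest level of the tree gives
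$$
V_{n+1}(P)=V_n(\mathcal F(P)). \tag{2}
$$

III. *Sensitivities.* For a node $v$ of an AND/OR tree, put $s_v=\partial p_{\rm root}/\partial p_v$ and $t_v=\partial q_{\rm root}/\partial q_v$. The rules are monotone and affine in each input. Hence the value of $L$ at the root is
$$
L=r_v+s_vp_v+t_v\bar q_v,\qquad r_v,s_v,t_v\ge0, \tag{3}
$$
where the three coefficients do not depend on the subtree of $v$.

Equation (3) has three consequences. Increasing $p$ or $\bar q$ at a leaf cannot decrease $L$. Multiplying both by factors at most $e^\tau$, where $\tau\geq 0$, multiplies $L$ by at most $e^\tau$. Also, optimizing one leaf at a time gives
$$
V_n(\operatorname{conv}P)=V_n(P). \tag{4}
$$

We will use the following elementary estimates.

**Lemma 2.** *(i) Every state in $\mathcal S$ satisfies*
$$
\tfrac12\min(X,Y)\le E\le\min(X,Y),\qquad \max(pX,\bar qY)\le d\le E,\qquad \frac d{p\bar q}=e^{X+Y}-1.
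$$
*(ii) If all $\ell$ leaves of an AND/OR tree have state $z$, then the root state $z'$ satisfies*
$$
X-(\ell-1)Y\le X'\le \ell X.
$$

*Proof.* (i) We have $L\ge(p/q)(q+\bar q)=e^{-X}$, and dually $L\ge e^{-Y}$. With $y=\min(X,Y)$, we also have $L\le e^{-y}(q+\bar p)=e^{-y}(2-L)$. Hence $L\le2/(1+e^y)\le e^{-y/2}$. The second group of inequalities follows from $\ln x\le x-1$. The identity follows from $q\bar p-p\bar q=d$.

(ii) An input word with output $1$ contains at least one $1$. Its log-likelihood ratio therefore lies between $X-(\ell-1)Y$ and $\ell X$. Summing the probabilities of these words proves the claim. ∎

### B. Two Levels of ULRT Fusion

In this section we derive lower bounds on $V_n$ from the ULRT strategy. Define
$$
\phi(t)=t-\ln(2-e^{-t}),\qquad\text{so that}\qquad \phi(E)=-\ln(1-d^2).
$$
On $[0,\infty)$, the derivative $\phi'(t)=1-\sum_{j\ge1}2^{-j}e^{-jt}$ is increasing and concave. Moreover, $\phi(0)=\phi'(0)=0$ and $\phi(t)\le t$. The next lemma is a variant of the two-level estimate in [9, Proposition 4] that holds on all of $\mathcal S$.

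**Lemma 3.** *One ULRT level does not decrease $E$. Two ULRT levels at least double $\phi(E)$, and they multiply $E$ by at least $\sqrt2$.*

*Proof.* One level multiplies $d$ by $1+|p+q-1|\ge1$.

By duality, assume that $b=p+q\ge1$ and that the first rule is $\mathcal A$. Put $b_0=\sqrt{2-d^2}\ge1$. Since $p^2+q^2=(b^2+d^2)/2$, two levels multiply $d$ by
$$
b\left(1+\tfrac12|b_0^2-b^2|\right).
$$
If $b\ge b_0$, this is at least $b_0$. If $b<b_0$, it is at least $b+\frac12(b_0-b)(b_0+b)\ge b_0$. So the new gap $d'$ satisfies $1-d'^2\le(1-d^2)^2$, and $\phi(E)$ at least doubles.

Concavity gives $\phi'(\sqrt2t)\le\sqrt2\phi'(t)$. Integrating, $\phi(\sqrt2E)\le2\phi(E)$, which proves the last claim. ∎

*Remark.* Let $K=\lfloor h/2\rfloor$. Since $1-d^2=L(2-L)$, Lemma 3 shows that the ULRT strategy has $L/L_0\le(1-d_0^2)^{2^K-1}$. Therefore
$$
u(\mathrm{ULRT})\ge\left(1-(1-d_0^2)^{2^K-1}\right)u^*. \tag{5}
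$$
This factor exceeds $1-e^{-1}$ whenever $2^K\ge1+d_0^{-2}$. It is not uniform in the sensors.

We call a state, or a node in that state, *strong* if $\max(X,Y)\ge1$, and *weak* otherwise.

**Lemma 4.** *For every strong state $z$ and every $n\ge0$,*
$$
V_n(\{z\})\ge\tfrac1{128}\min\left\{2^nX,\;2^nY,\;\sqrt{2^nXY}\right\}.
$$

*Proof.* By duality, assume $X\ge Y$, so that $X\ge1$. Let $j\in\{0,\dots,n\}$ be the largest index for which $\ell=2^j$ satisfies $(\ell-1)Y\le X/2$. Then $\ell Y\le X$. Apply $\mathcal O$ for $j$ levels. The resulting state $z'$ has $Y'=\ell Y$, and $X'\ge X/2$ by Lemma 2(ii).

If $j=n$, Lemma 2(i) gives $E'\ge\frac12\min(X/2,\ell Y)\ge2^nY/4$.

If $j<n$, then $(2\ell-1)Y>X/2$. Hence $Y'>X/4$ and $E'\ge X/8$. Apply the ULRT at the remaining levels. By Lemma 3 and the convexity of $\phi$, the value of $E$ at the root is at least
$$
2^{\lfloor(n-j)/2\rfloor}\phi(X/8)\ge\sqrt{\frac{2^n}{2\ell}}\;X\phi(1/8)\ge\frac{\phi(1/8)}{\sqrt2}\sqrt{2^nXY}.
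$$
Finally, $\phi(1/8)\ge(1-e^{-1/8})^2\ge1/81$ and $81\sqrt2<128$. ∎

### C. Stability under One-Sided Rounding

Fix a balanced AND/OR tree of height $n\ge1$ with leaf states $z_i\in\mathcal S$. In this section, $L$, $d$, and $E$ without subscripts refer to the root. The *depth* of a node is its distance from the root. Put
$$
W_v=(s_vp_v)(t_v\bar q_v).
$$
The next lemma controls products of the two sensitivities. Part (i) is in the spirit of the length–width inequality of Moore and Shannon [18].

**Lemma 5.**

*(i) The sum of $W_v$ over the nodes at any one depth is at most $L^2/4$.*

*(ii) For every node $v$, the leaves $i$ of its subtree satisfy $\sum_i\sqrt{s_it_i}\,d_i\le\sqrt{s_vt_v}\,d_v$.*

*(iii) If $v$ is a weak child of $w$, then $s_vt_vd_v^2\le7\,W_wd_w$.*

*Proof.* Let a node $w$ have children labeled $1$ and $2$. Duality exchanges $s$ and $t$, so we may assume that $w$ uses $\mathcal A$. Then $s_1=s_wp_2$ and $t_1=t_wq_2$, and symmetrically for the second child.

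(i) We have
$$
W_1+W_2=s_wp_wt_w(q_2\bar q_1+q_1\bar q_2)\le s_wp_wt_w(1-q_1q_2)=W_w.
$$
At the root, $W=p\bar q\le L^2/4$.

(ii) By the arithmetic–geometric mean inequality,
$$
\sqrt{p_2q_2}\,d_1+\sqrt{p_1q_1}\,d_2\le\frac{p_2+q_2}2d_1+\frac{p_1+q_1}2d_2=d_w.
$$
Multiply by $\sqrt{s_wt_w}$ and apply induction.

(iii) Let $v$ be the first child. We have $q_2d_1\le d_w$ and $\bar q_w\ge\bar q_1$. By Lemma 2(i),
$$
s_1t_1d_1^2=W_w\,\frac{q_2d_1^2}{p_1\bar q_w}\le W_wd_w\,\frac{d_1}{p_1\bar q_1}\le(e^2-1)W_wd_w.\qquad∎
$$

Suppose that we shrink $X_i$ by a small relative amount, by raising $p_i$. By (3), $L$ grows at rate $s_ip_iX_i$. If we instead shrink $Y_i$ by raising $\bar q_i$, the rate is $t_i\bar q_iY_i$. The smaller of the two rates is
$$
\sigma_i=\min\{s_ip_iX_i,\;t_i\bar q_iY_i\}.
$$

**Proposition 1.** *If $\mathcal E\ge V_n(\{z_1,\dots,z_{2^n}\})$, then*
$$
\sum_i\sigma_i\le600\sqrt n\,L\,\mathcal E.
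$$

*Proof.* Lemma 2(i) gives $\sigma_i\le\sqrt{s_it_i}\,d_i$. By Lemma 5(ii), every node $v$ satisfies
$$
\sum_{i\text{ in the subtree of }v}\sigma_i\le\sqrt{s_vt_v}\,d_v. \tag{6}
$$
If $L\ge e^{-1}$, then (6) at the root gives $\sum_i\sigma_i\le d\le E\le\mathcal E\le eL\mathcal E$.

Now suppose that $L<e^{-1}$. Then $\mathcal E\ge E>1$, and the root is strong by Lemma 2(i). Put $B=128\,\mathcal E$.

Let $w$ be a strong node at depth $j$. Placing a copy of its subtree at every leaf of a tree of height $j$ shows that $V_j(\{z_w\})\le\mathcal E$. By Lemma 4,
$$
\min(X_w,Y_w)\le B2^{-j}\qquad\text{or}\qquad X_wY_w\le B^22^{-j}. \tag{7}
$$
Since $B\ge1$ and $\max(X_w,Y_w)\ge1$, either alternative gives
$$
d_w\le\min(X_w,Y_w)\le B^22^{-j}. \tag{8}
$$

Let $\mathcal C$ be the set of weak nodes all of whose proper ancestors are strong. Every leaf either is strong or lies in the subtree of a node of $\mathcal C$. We bound these two contributions separately.

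For any leaf, (3) gives $\sigma_i\le L\min(X_i,Y_i)$. Bounding the minimum by the geometric mean gives $\sigma_i\le\sqrt{W_iX_iY_i}$. For a strong leaf, (7) therefore implies
$$
\sigma_i\le BL2^{-n}+B\sqrt{2^{-n}W_i}.
$$
By the Cauchy–Schwarz inequality and Lemma 5(i), the strong leaves contribute at most $\frac32BL$.

Next, let $v\in\mathcal C$ have depth $j(v)$ and parent $w(v)$. By (6), Lemma 5(iii), and (8), its subtree contributes at most
$$
B\sqrt{14\cdot2^{-j(v)}\,W_{w(v)}}.
$$
These subtrees are disjoint, so $\sum_{v\in\mathcal C}2^{-j(v)}\le1$. Each parent occurs at most twice, and the parents lie at no more than $n$ depths. Lemma 5(i) then gives $\sum_{v\in\mathcal C}W_{w(v)}\le nL^2/2$. By the Cauchy–Schwarz inequality, these subtrees contribute at most $BL\sqrt{7n}$.

The total is at most $128\left(\frac32+\sqrt7\right)\sqrt n\,L\mathcal E<600\sqrt n\,L\mathcal E$. ∎

The less harmful direction at a leaf depends on the tree above it, which the algorithm does not know in advance. We therefore require a thinned set to offer both directions.

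Let $P,Q\subset\mathcal S$ be finite and nonempty. We call $P$ a *$(\delta,\tau)$-cover* of $Q$ if, for every $z\in Q$, there are $z',z''\in\operatorname{conv}P$ with
$$
p'\le pe^{\delta X+\tau},\quad \bar q'\le\bar qe^\tau,
\qquad\text{and}\qquad
p''\le pe^\tau,\quad \bar q''\le\bar qe^{\delta Y+\tau}. \tag{9}
$$

**Theorem 1.** *Let $P$ be a $(\delta,\tau)$-cover of $Q$, where $0<\delta\le1/4$ and $\tau\ge0$. Then, for every $n\ge1$,*
$$
V_n(P)\ge\left(1-2400\sqrt n\,\delta\right)V_n(Q)-2^n\tau.
$$

*Proof.* Take a tree that attains $\mathcal E=V_n(Q)$, with leaf states $z_i\in Q$. For $x_i,y_i\ge0$ with $x_i+y_i\le2\delta$, define a perturbed state $\tilde z_i$ by
$$
\tilde p_i=p_ie^{x_iX_i},\qquad 1-\tilde q_i=\bar q_ie^{y_iY_i}.
$$
Two applications of the weighted arithmetic–geometric mean inequality give
$$
\tilde q_i=1-\bar q_i^{\,1-y_i}\bar p_i^{\,y_i}\ge(1-y_i)q_i+y_ip_i\ge q_ie^{-y_iX_i}.
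$$
Hence $\tilde X_i\ge(1-x_i-y_i)X_i\ge X_i/2$. Dually, $\tilde Y_i\ge Y_i/2$. In particular, $\tilde z_i\in\mathcal S$.

The perturbation only increases error probabilities, so $V_n(\{\tilde z_1,\dots,\tilde z_{2^n}\})\le\mathcal E$. Thus Proposition 1 applies to every perturbed tree, with the same $\mathcal E$.

Let $\Psi(x,y)=\ln\tilde L$, evaluated at the root of the perturbed tree. This is a smooth function on a compact convex domain, and $\Psi(0,0)=-\mathcal E$. By (3),
$$
\frac{\partial\Psi}{\partial x_i}=\frac{\tilde s_i\tilde p_iX_i}{\tilde L}\le\frac{2\tilde s_i\tilde p_i\tilde X_i}{\tilde L},
\qquad
\frac{\partial\Psi}{\partial y_i}\le\frac{2\tilde t_i(1-\tilde q_i)\tilde Y_i}{\tilde L}.
$$
Proposition 1 therefore gives, at every point of the domain,
$$
\sum_i\min\left\{\frac{\partial\Psi}{\partial x_i},\frac{\partial\Psi}{\partial y_i}\right\}\le1200\sqrt n\,\mathcal E.
$$

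Start at the origin and take $M$ steps. In each step, for every $i$, add $2\delta/M$ to whichever of $x_i,y_i$ has the smaller partial derivative at the start of the step. By Taylor's theorem, the total increase of $\Psi$ is at most
$$
2400\sqrt n\,\delta\,\mathcal E+O(1/M),
$$
where the implied constant does not depend on $M$.

At the end, $x_i+y_i=2\delta$ for every $i$, so $x_i\ge\delta$ or $y_i\ge\delta$. Replace $\tilde z_i$ by the state $z_i'$ of (9) in the first case, and by $z_i''$ otherwise. Each replacement multiplies the two error probabilities of that leaf by at most $e^\tau$. Together, the replacements increase $\ln L$ by at most $2^n\tau$.

All leaves now lie in $\operatorname{conv}P$. Apply (4) and let $M\to\infty$. ∎

### D. Application to the Design of Fusion Strategies

Given $h\ge2$ and $\epsilon\in(0,1)$, set
$$
\delta=\frac{\epsilon}{10^4\,h^{3/2}},\qquad \mu=2^{-h}\min(X_0,Y_0),\qquad P_0=\{z_0\}.
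$$
For $k=1,\dots,h$, carry out the following steps.

I. *Fusion.* Form $Q_k=\mathcal F(P_{k-1})$. With each state, record a rule and two states of $P_{k-1}$ that produce it. If $k=h$, return the state of $Q_h$ with the smallest $L$ and stop.

II. *Binning by $X$.* Group the states of $Q_k$ by the integer $\lfloor\delta^{-1}\ln(X+\mu)\rfloor$. In each group, mark a state with the smallest $q$ and a state with the largest $q$.

III. *Binning by $Y$.* Group the states of $Q_k$ by $\lfloor\delta^{-1}\ln(Y+\mu)\rfloor$. In each group, mark a state with the smallest $p$ and a state with the largest $p$.

IV. *Thinning.* Let $P_k$ be the set of marked states.

The records define an AND/OR strategy $\hat\pi$. The rule of any node is found by following at most $h$ pointers from the root. In counting operations, we assign unit cost to real arithmetic, comparisons, logarithms, and the computation of a bin index.

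**Theorem 2.** *Consider a balanced binary relay tree of height $h\ge2$ with equal priors and conditionally independent, identical sensors satisfying $\alpha_0,\beta_0>0$ and $\alpha_0+\beta_0<1$. For every $\epsilon\in(0,1)$, the strategy $\hat\pi$ satisfies*
$$
\frac{L(\hat\pi)}{L_0}\le\left(\frac{L^*}{L_0}\right)^{1-\epsilon}. \tag{10}
$$
*Consequently,*
$$
(1-\epsilon)\,u^*\le u(\hat\pi)\le u^*
\qquad\text{and}\qquad
\ln\frac1{L(\hat\pi)}\ge(1-\epsilon)\ln\frac1{L^*}.
$$
*The strategy has $O(h^{5/2}/\epsilon)$ distinct subtrees at each level and is found in $O(h^6/\epsilon^2)$ operations. The implied constants are absolute.*

*Proof.* We first show that $P_k$ is a $(\delta,\delta\mu)$-cover of $Q_k$. Let $z\in Q_k$, and let $z^-,z^+$ be the states marked in its $X$-bin. Then $q^-\le q\le q^+$, and
$$
X^\pm\ge e^{-\delta}(X+\mu)-\mu\ge X-\delta(X+\mu).
$$
Thus both marked states satisfy the linear inequality
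$$
p^\pm\le e^{-X+\delta(X+\mu)}q^\pm.
$$
A convex combination $z'$ of them with $q'=q$ satisfies the same inequality, so $p'\le pe^{\delta X+\delta\mu}$. Dually, the $Y$-bin of $z$ supplies $z''$.

Next we bound the loss. Every state in $Q_k$ is attainable, so $V_{h-k}(Q_k)\le E^*$. By Lemmas 2 and 3, $2^h\mu\le2E_0\le2E^*$. For $1\le k<h$, Theorem 1 and (2) give
$$
V_{h-k}(P_k)\ge V_{h-k}(Q_k)-2402\sqrt h\,\delta E^*
=V_{h-k+1}(P_{k-1})-2402\sqrt h\,\delta E^*.
$$
The algorithm returns the value $\hat E=V_1(P_{h-1})$. Summing over $k$,
$$
\hat E\ge E^*-2402\,h^{3/2}\delta E^*\ge E^*-\epsilon E^*/4. \tag{11}
$$
Since $h\ge2$, Lemma 3 gives $E^*\ge\sqrt2E_0$, and hence $E^*/4\le E^*-E_0$. Therefore $\hat E-E_0\ge(1-\epsilon)(E^*-E_0)$, which is (10).

The bound on $u(\hat\pi)$ follows from (10) and the inequality $r^{1-\epsilon}\le(1-\epsilon)r+\epsilon$, with $r=L^*/L_0$. The logarithmic bound follows from (11).

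It remains to count the bins. By Lemma 2(ii), every state in $Q_k$ satisfies
$$
X_0-2^hY_0\le X\le2^hX_0.
$$
If $X_0>2^{h+1}Y_0$, then $X\ge X_0/2$. Otherwise, $\mu\ge2^{-2h-1}X_0$. In both cases,
$$
2^{-2h-1}X_0\le X+\mu\le2^{h+1}X_0.
$$
So the $X$-bin indices lie in a known range of length $O(h/\delta)$. By duality, the same holds for the $Y$-bins. Hence $|P_k|=O(h/\delta)=O(h^{5/2}/\epsilon)$, and each of the $h$ levels takes $O(h^5/\epsilon^2)$ operations. ∎

*Remark.* Exact real arithmetic is not essential. Suppose that the binning and marking use values of $X$, $Y$, $\ln(p/\bar p)$, and $\ln(q/\bar q)$ with absolute error at most $\zeta=\delta\mu$. The lower bound on $X^\pm$ then weakens by at most $2\zeta$. If $q$ is not between $q^-$ and $q^+$, its log-odds are within $2\zeta$ of those of a marked state, and that state serves as $z'$. Thus $P_k$ is a $(\delta,5\delta\mu)$-cover, and (11) holds with $2410$ in place of $2402$.

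The numbers $p,\bar p,q,\bar q$ can be updated without subtraction, for example by $\bar p=\bar p_1+p_1\bar p_2$ under $\mathcal A$. Relative rounding errors therefore grow by a factor of at most $2^{O(h)}$. For rational inputs, floating-point arithmetic thus gives a running time polynomial in $h$, $1/\epsilon$, and the input length.

### E. Limits of Greedy and Level-Uniform Strategies

In this section we show that (1) fails for some sensors, and that node-dependent rules are necessary in Theorem 2. Put
$$
\gamma=\frac{\sqrt5-1}2,\qquad \lambda=2\gamma=1.236\ldots,
$$
so that $\gamma^2+\gamma=1$. The blocks $(\mathcal A,\mathcal O)$ and $(\mathcal O,\mathcal A)$ act on each coordinate of a state by
$$
g(x)=1-(1-x^2)^2\qquad\text{and}\qquad f(x)=(2x-x^2)^2,
$$
respectively. The following lemma is Valiant's amplification argument [16].

**Lemma 6.** *For each $\nu\in(1,\lambda)$ there is $c>0$ such that the following holds for all large $h$. If $p\le\gamma-\nu^{-h}$ and $q\ge\gamma+\nu^{-h}$, then applying the block $(\mathcal A,\mathcal O)$ at least $h/2-1$ times gives $L\le\exp(-2^{ch})$.*

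*Proof.* Since $g(x)-x=x(1-x)(x^2+x-1)$, the iterates of $p$ decrease to $0$ and those of $q$ increase to $1$. Also, $g'(\gamma)=\lambda^2$. Choose $\lambda_1\in(\nu,\lambda)$ and an interval around $\gamma$ on which $g'\ge\lambda_1^2$. Both coordinates leave this interval within $\lceil h\ln\nu/(2\ln\lambda_1)\rceil$ blocks.

A bounded number of further blocks brings $\max(p,\bar q)$ below $1/8$. Each later block replaces $4\max(p,\bar q)$ by at most its square, because $g(x)\le2x^2$ and $1-g(x)\le4\bar x^2$. The number of remaining blocks is at least a positive constant times $h$. ∎

For upper bounds on the growth of $d$, we follow Boppana [17], with a power function in place of his entropy function. Let
$$
a=\frac{1+\gamma}{1+2\gamma},\qquad \Gamma(x)=(x\bar x)^a,\qquad
\theta(x)=\frac{2x\,\Gamma(x)}{\Gamma(x^2)}=\frac{2x^{1-a}}{(1+x)^a}.
$$
The function $\theta$ extends continuously to $[0,1]$. Its logarithmic derivative has the sign of $1+x-a(1+2x)$, which is decreasing and vanishes at $\gamma$. Hence
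$$
\theta(x)\le\lambda\quad\text{on }[0,1],\qquad\text{with equality only at }x=\gamma. \tag{12}
$$

**Theorem 3.** *There is $c>0$ such that, for every sufficiently large $h=2K$ and $N=2^h$, some sensor state $z_0\in\mathcal S$ has the following properties. Every greedy string $G_K$ is a ULRT strategy, and*
$$
L(G_K)\ge1-N^{-c},\qquad L(\Pi^o)\le\exp(-N^c).
$$
*In particular, $u(\Pi^o)\ge1/2$ and $u(G_K)\le2N^{-c}\,u(\Pi^o)$.*

*Proof.* Put $m=(p+q)/2$ and $y=\max(m,\bar m)$. One ULRT level gives
$$
d'=2yd,\qquad y'=\max(r,\bar r),\qquad\text{where } r=y^2+d^2/4.
$$
Here $r$ is the new value of $m$ after $\mathcal A$, and the new value of $\bar m$ after $\mathcal O$.

Let $I_0=[0.5,0.57]$ and $I_1=[0.67,0.75]$, and suppose that $d\le0.1$.

- If $y\in I_0$, then $r\in[0.25,0.3274]$, so $y'\in I_1$. Since $r<1/2$, the next ULRT rule is the opposite of the current one.
- If $y\in I_1$, then $r\in[0.4489,0.565]$, so $y'\in I_0$.

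Thus a ULRT trajectory starting in $I_0$ stays in $I_0\cup I_1$ and uses only blocks from $\mathcal Z$, as long as $d\le0.1$.

Moreover, $f(x)-g(x)=2(x\bar x)^2$. So $(\mathcal A,\mathcal O)$ is the better block if $m>1/2$, and $(\mathcal O,\mathcal A)$ is better if $m<1/2$. They tie if $m=1/2$. Along such a trajectory, the greedy and ULRT choices therefore agree.

One ULRT level multiplies $d/\Gamma(y)$ by $2y\Gamma(y)/\Gamma(r)$. As $d\to0$, this factor tends to $\theta(y)$ uniformly on $I_0\cup I_1$. That compact set does not contain $\gamma$. By (12), there are $\eta\in(0,0.1]$ and $\nu_0\in(1,\lambda)$ such that the factor is at most $\nu_0$ whenever $d\le\eta$.

Fix $\nu\in(\nu_0,\lambda)$ and take
$$
z_0=\left(f^{-1}(\gamma-\nu^{-h}),\;f^{-1}(\gamma+\nu^{-h})\right).
$$
Then $d_0=O(\nu^{-h})$. The initial midpoint tends to
$$
f^{-1}(\gamma)=1-\sqrt{1-\sqrt\gamma}=0.537\ldots,
$$
which is interior to $I_0$. Since $\Gamma(y_k)/\Gamma(y_0)\le2$, induction on $k$ shows that, for large $h$ and all $k\le h$,
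$$
d_k\le2\nu_0^kd_0=O\left((\nu_0/\nu)^h\right),
$$
and in particular that $d_k\le\eta$. This proves the bound on $L(G_K)$.

On the other hand, the block $(\mathcal O,\mathcal A)$ takes $z_0$ to $(\gamma-\nu^{-h},\gamma+\nu^{-h})$. Follow it with $K-1$ blocks $(\mathcal A,\mathcal O)$ and apply Lemma 6. This proves the bound on $L(\Pi^o)$. The last assertion follows because $L_0\ge L(G_K)\ge 1-N^{-c}$. ∎

*Remark.* The derivation of (1) in [1] rests on the claim that $u$ is string-submodular, which includes monotonicity. This cannot hold for all sensors. If $\alpha_0>\gamma$, repeating $(\mathcal A,\mathcal O)$ drives both $p$ and $q$ to $1$, so $u$ eventually becomes negative. Theorem 3 uses weak sensors, and it does not conflict with versions of (1) restricted to reliable sensors.

**Theorem 4.** *There is $c>0$ such that, for every sufficiently large $h$ and $N=2^h$, some sensor state $z_0\in\mathcal S$ satisfies*
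$$
\min_{\pi\in\{\mathcal A,\mathcal O\}^h}L(\pi)\ge1-N^{-c},\qquad L^*\le\exp(-N^c).
$$

*Proof.* Let $F_\pi$ be the increasing bijection of $[0,1]$ by which a string $\pi$ acts on each coordinate. Take $x_0\in I=[0.4,0.6]$, and let $x_1,\dots,x_h$ be its successive images. Put $y_k=x_{k-1}$ if the $k$th rule is $\mathcal A$, and $y_k=1-x_{k-1}$ otherwise. The chain rule and the symmetry of $\Gamma$ give
$$
F_\pi'(x_0)=\prod_{k=1}^h2y_k=\frac{\Gamma(x_h)}{\Gamma(x_0)}\prod_{k=1}^h\theta(y_k)\le2\prod_{k=1}^h\theta(y_k).
$$

Call $k$ a *repeat* if rules $k$ and $k+1$ are equal. In that case $y_{k+1}=y_k^2$. By (12) and compactness, there is $\kappa>0$ with $\theta(y)\theta(y^2)\le\lambda^2e^{-2\kappa}$ on $[0,1]$. A string with $r$ repeats contains at least $r/2$ disjoint pairs of equal adjacent rules. Therefore
$$
F_\pi'\le2\lambda^he^{-\kappa r}\quad\text{on }I.
$$

The number of strings with at most $h/40$ repeats is at most
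$$
2\sum_{r\le h/40}\binom hr\le2(40e)^{h/40}\le2(1.13)^h.
$$
Each of them satisfies $\int_IF_\pi'\le1$. Treating the two kinds of strings separately, we obtain
$$
\int_I\max_\pi F_\pi'(x)\,dx\le2(1.13)^h+\lambda^he^{-\kappa h/40}\le3\nu_0^h,
$$
where $\nu_0=\max\{1.13,\lambda e^{-\kappa/40}\}<\lambda$.

Fix $\nu\in(\nu_0,\lambda)$ and put $\xi=2\nu^{-h}$. For large $h$, averaging over $m\in[0.45,0.55]$ yields a value of $m$ with
$$
\max_\pi\left[F_\pi(m+\xi)-F_\pi(m-\xi)\right]\le10\cdot2\xi\cdot3\nu_0^h=120(\nu_0/\nu)^h.
$$
Taking $z_0=(m-\xi,m+\xi)$ proves the first bound.

For the second bound, let each node at level $1$ independently use $\mathcal O$ with probability $(1+\rho)/2$, and $\mathcal A$ otherwise. This acts on each coordinate by $x\mapsto x+\rho x\bar x$. Since $m<\gamma<2m-m^2$, some $\rho\in(0,1)$ sends $m$ to $\gamma$. The derivative of this map is at least $0.8$ on $I$. The state at level $1$ therefore satisfies the hypothesis of Lemma 6.

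Apply $\lfloor(h-1)/2\rfloor$ blocks $(\mathcal A,\mathcal O)$, followed by one ULRT level if a level remains. Lemmas 3 and 6 give $L^*\le\exp(-N^c)$, after decreasing $c$ if necessary. ∎

*Remark.* The randomization is only a device of the proof. On these instances, Theorem 2 with $\epsilon=1/2$ finds a deterministic AND/OR strategy with $L\le\exp(-N^c/2)$.

## IV. Concluding Remarks

For equal priors and conditionally independent, identical binary sensors, we have shown that the optimal reduction in the total error probability can be attained within a factor $1-\epsilon$ in time polynomial in $h$ and $1/\epsilon$. The same strategy attains this factor for the logarithm of the inverse error probability. The strategy is node-dependent, and this is unavoidable: level-uniform strategies have no constant-factor guarantee against the unrestricted optimum that holds for all sensors and heights. The greedy strategy has none even against strings of two-level blocks, although (5) shows that its reduction is nearly optimal once the tree is tall relative to the quality of the sensors.

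Several questions remain. We have not optimized the constants or the powers of $h$ in Theorem 2. Can the number of distinct subtrees per level be bounded in terms of $\epsilon$ alone? Can the best level-uniform strategy be approximated by a level-uniform one in time polynomial in $h$, uniformly in the sensors? Lemma 5 uses the product form of the AND and OR rules, so an extension to $M$-ary trees or larger message alphabets would need a new sensitivity estimate.

## References

[1] Z. Zhang, E. K. P. Chong, A. Pezeshki, W. Moran, and S. D. Howard, "Submodularity and optimality of fusion rules in balanced binary relay trees," arXiv:1210.4507, 2012.

[2] Z. Zhang, E. K. P. Chong, A. Pezeshki, W. Moran, and S. D. Howard, "Near-optimal distributed detection in balanced binary relay trees," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[3] R. R. Tenney and N. R. Sandell, "Detection with distributed sensors," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-17, no. 4, pp. 501–510, 1981.

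[4] J. N. Tsitsiklis, "Decentralized detection," *Advances in Statistical Signal Processing*, vol. 2, pp. 297–344, 1993.

[5] Z. B. Tang, K. R. Pattipati, and D. L. Kleinman, "Optimization of detection networks: Part I—Tandem structures," *IEEE Trans. Syst., Man, Cybern.*, vol. 21, no. 5, pp. 1044–1059, 1991.

[6] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" *IEEE Trans. Inform. Theory*, vol. 54, no. 9, pp. 4155–4168, 2008.

[7] A. Tarighati and J. Jaldén, "A general method for the design of tree networks under communication constraints," arXiv:1501.00805, 2015.

[8] J. A. Gubner, E. K. P. Chong, and L. L. Scharf, "Aggregation and compression of distributed binary decisions in a wireless sensor network," in *Proc. 48th IEEE Conf. on Decision and Control*, 2009, pp. 909–913.

[9] Z. Zhang, A. Pezeshki, W. Moran, S. D. Howard, and E. K. P. Chong, "Error probability bounds for balanced binary relay trees," *IEEE Trans. Inform. Theory*, vol. 58, no. 6, pp. 3548–3563, 2012. Numbering as in arXiv:1105.1187.

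[10] Y. Kanoria and A. Montanari, "Subexponential convergence for information aggregation on regular trees," arXiv:1104.2939, 2011.

[11] Z. Zhang, E. K. P. Chong, A. Pezeshki, and W. Moran, "String submodular functions with curvature constraints," arXiv:1303.3018, 2013.

[12] B. Li, B. Van Over, E. K. P. Chong, and A. Pezeshki, "On bounds for greedy schemes in string optimization based on greedy curvatures," arXiv:2404.06669, 2024.

[13] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, no. 4, pp. 463–468, 1975.

[14] I. Diakonikolas and M. Yannakakis, "Succinct approximate convex Pareto curves," in *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2008.

[15] W. Feng, L. Liu, and T. Liu, "On deterministically approximating total variation distance," in *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2024, pp. 1766–1791.

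[16] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, no. 3, pp. 363–366, 1984.

[17] R. B. Boppana, "Amplification of probabilistic Boolean formulas," in *Proc. 26th IEEE Symp. on Foundations of Computer Science*, 1985, pp. 20–29.

[18] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, pp. 191–208 and 281–297, 1956.
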